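# The Cost of Leveling Up with Representational Disparities

Claude

*Autonomous unpublished manuscript*

## Abstract

A human decision process can be corrected by adding one layer of ReLU nodes to the decision-maker's log-odds. Such corrections often equalize a downstream outcome by lowering some people's chances. We determine how large the correction must be when this is forbidden. Groups are conjunctions of binary sensitive attributes, and the decision-maker is arbitrary. We assume that a positive decision never hurts the outcome, and that some bounded correction achieves parity without lowering anyone's chances.

Let $v$ be the vertex cover number of the graph that joins attributes occurring in a common group. Then $2^v$ nodes with nonnegative output weights (*bonus nodes*) remove the disparity exactly, so one node handles any number of marginal groups. Conversely, for every family of groups of bounded order, some population needs $2^{\Omega(v)}$ bonus nodes, whatever their weights. If nodes may have either sign but their sum must harm no one, exact parity can need $L1$ weight $2^{\Omega(v)}$.

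For parity within $\varepsilon$ and groups of bounded order, the worst-case number of bonus nodes is $2^{\Theta(1/\varepsilon)}$. The same law governs the $L1$ weight of harmless signed corrections whose mean square is at most a large constant. In contrast, $O(\varepsilon^{-2})$ nodes suffice if harm is allowed, or if one more rectifier is applied to their sum.

## 1 Introduction

When a person makes the final decision, an algorithm can improve fairness only through advice that the person can follow. Ravishankar, Shah and Neill [16] model such advice as a few hidden nodes, called *representational disparities*, whose outputs are added to the log-odds of the observed decision. Their method, LRD, chooses the nodes to equalize a downstream outcome and measures interpretability by their $L1$ weight. For one sensitive attribute, under independence assumptions and a constant gap in log-odds, they show that one node removes the disparity. They leave open intersectional groups and more complex models of the decision-maker.

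Their experiments raise a further issue. When the outcome equals the decision, LRD lowered the favored group's chances in 9 of 10 splits of the Adult data and in all 10 splits of the Health data. This is *leveling down*, a standard objection to parity constraints [13].

Consider a housing agency that issues vouchers and wants equal rates of successful housing across overlapping groups, such as elderly disabled applicants and immigrant single parents. Suppose this can be achieved without lowering anyone's chance of a voucher. Can it then be achieved by a short list of additive nudges? We show that the answer is governed by one combinatorial parameter of the groups. Our contributions are these.

1. *Construction:* Under the two assumptions in the abstract, $2^v$ bonus nodes give exact parity. No independence assumption is needed, and both the decision-maker and the outcome process may be biased (Theorem 4.1).
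2. *Converse:* Exponential growth in $v$ is unavoidable, in the worst case over populations, for every family of bounded order. We prove this for the number of bonus nodes and, at exact parity, for the $L1$ weight of all harmless networks (Theorem 4.2).
3. *Sharp rates:* At tolerance $\varepsilon$, we give matching bounds $2^{\Theta(1/\varepsilon)}$ for bonus networks and for harmless networks of bounded mean square. The upper bounds do not depend on the number of attributes or groups (Theorems 4.2–4.4).
4. *Remedy:* One rectifier on the sum of the nodes removes the exponential cost (Theorems 4.1 and 4.3).

Table 1 collects the results.

| Correction | Exact parity | Parity within $\varepsilon$ |
|---|---|---|
| Harm allowed | at most $\lvert\mathcal G\rvert+1$ nodes | $O(\varepsilon^{-2})$ nodes |
| Bonus nodes only | $2^{\Theta(v)}$ nodes | $2^{\Theta(1/\varepsilon)}$ nodes |
| Harmless, any signs | $L1$ weight at least $2^{\Omega(v)}$ | $L1$ weight $2^{\Theta(1/\varepsilon)}$, given $\mathbb E f^2\le L^2$ |
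| Harmless, extra rectifier | at most $\lvert\mathcal G\rvert+1$ nodes | $O(\varepsilon^{-2})$ nodes |

*Table 1. Worst-case size of a correction $f$ for a family $\mathcal G$ of groups. The order $r\ge2$ of the groups is fixed, and the bounds $T$ and $L$ defined below are suitably large constants.*

Section 2 discusses earlier work, Section 3 sets up the model, Section 4 states the theorems, and Section 5 concludes. All proofs are in Appendix A.

## 2 Related Work

Mittelstadt et al. [13] propose minimum rate constraints as a way to level up, and Maheshwari et al. [12] study leveling down for intersectional groups. Closest in aim, Gale and Marian [5] compensate for disparities with additive bonus points, which they keep nonnegative because stakeholders resist penalties. Our bonus networks include such schemes. We know of no earlier bound on the size of a harmless correction.

Our disparity measure is that of Kearns et al. [9], applied to outcomes. The $O(\varepsilon^{-2})$ bounds use the boosting argument from regularity lemmas and multiaccuracy [7, 10, 19], and we claim no novelty for that argument. Positive parts of linear functions are familiar solutions of moment problems with a nonnegativity constraint [1]. Our exponential upper bounds expand a function of a short linear combination in a power series, as Lee et al. [11] do, and then apply Maurey's sampling argument [15].

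Depth separations [3, 4, 17] show that particular functions are hard for one hidden layer. Here no function is prescribed, so we must rule out every harmless correction that meets a small set of parity constraints. Our exact lower bounds reduce to two classical devices: correlation with inner product [6] and Jeroslow's midpoint argument [8]. The robust bound for bonus nodes is related to O'Donnell and Wimmer's lower bounds for approximation by DNFs [14], but must handle halfspaces with arbitrary weights. Theorem 4.4 compares a polynomial on a disk and on a segment, in the tradition of [2]. Tomar [18] recently proved exponential lower bounds for exact representation by real linear combinations of threshold gates. We use that result only in a remark.

## 3 Our Model

**Notation and Data Generation Process**

We keep the process of [16], with several sensitive attributes. An applicant has sensitive attributes $S\in\{0,1\}^k$ and other attributes $\mathbf X$, with any joint distribution. The observed decision $H\in\{0,1\}$ satisfies
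$$\Pr(H=1\mid \mathbf x,s)=\sigma(\ell(\mathbf x,s)),$$
where $\sigma$ is the sigmoid and $\ell$ is any measurable real function. The outcome $Y$ equals 1 with probability $y_0(\mathbf x,s)$ if $H=0$, and $y_1(\mathbf x,s)$ if $H=1$. An *instance* consists of the distribution of $(\mathbf X,S)$ and the functions $\ell,y_0,y_1$.

A *group* is a conjunction of literals $s_i=0$ or $s_i=1$, and we identify it with its indicator. A family $\mathcal G$ has *order* $r$ if each group has at most $r$ literals. Join two attributes when some group mentions both. The *cover number* $v$ of $\mathcal G$ is the size of a smallest vertex cover of this graph. Thus $v=0$ exactly when every group is *marginal*, meaning that it mentions at most one attribute.

**Architecture and Decision Makers**

A *correction* is a function $f(\mathbf x,s)$. It gives the desired decision-maker the decision and outcome probabilities
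$$p_f=\sigma(\ell+f),\qquad Y_f=y_0+(y_1-y_0)\,p_f .$$
A *network* with $m$ nodes is a correction of the form
$$f(\mathbf x,s)=\sum_{j=1}^m w_j\,\mathrm{ReLU}\big(u_j\cdot(\mathbf x,s)+b_j\big).$$
It is a *bonus network* if every $w_j\ge0$.

**Objectives**

The *disparity* is
$$A(f)=\max_{g\in\mathcal G}\big|\mathrm{Cov}(g(S),Y_f)\big|=\max_{g\in\mathcal G}\Pr(g)\,\big|\mathbb E[Y_f\mid g]-\mathbb E Y_f\big| .$$
For one attribute, this is Objective $A$ of [16] multiplied by $\Pr(S=0)\Pr(S=1)$.

The *interpretability loss* of a network is Objective $B$ of [16],
$$B=\sum_j\big(|w_j|+\|u_j\|_1+|b_j|\big).$$

The *harm* is $\mathrm{Harm}(f)=\mathbb E\,(\sigma(\ell)-p_f)_+$. A correction is *harmless* if its harm is zero, that is, if $f\ge0$ almost surely. Bonus networks are harmless, but a harmless network may also contain negative nodes that other nodes offset.

A correction is *$L$-gentle* if $\mathbb E f^2\le L^2$. This holds, for example, if it changes nobody's log-odds by more than $L$.

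## 4 Theoretical Results

We use two assumptions.

(A1) A positive decision never hurts the outcome: $y_1\ge y_0$.

(A2) Leveling up is possible: for some $T\ge1$, there is a correction $f^*$ with values in $[0,T]$ and $A(f^*)=0$.

The correction $f^*$ may be arbitrarily complicated and may depend on $\mathbf X$. Our first theorem replaces it by a network that reads only $S$.

**Theorem 4.1.** *Assume (A1) and (A2), and let $\mathcal G$ have cover number $v$.*

*(a) Some network with at most $|\mathcal G|+1$ nodes has $A=0$.*

*(b) For some network $h$ with at most $|\mathcal G|+1$ nodes, the harmless correction $\mathrm{ReLU}(h)$ has $A=0$.*

*(c) Some bonus network with at most $2^v$ nodes has $A=0$. If all groups are marginal, one node suffices.*

For marginal groups, the agency's rule is simple. It computes one linear score from the sensitive attributes and adds the score to the log-odds whenever the score is positive. The proof minimizes a convex potential whose partial derivatives are the groups' outcome errors. The next theorem shows that the exponential in (c) is necessary.

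**Theorem 4.2.** *Let $\mathcal G$ be any family of order $r\ge2$ and cover number $v$, and suppose $n=\lceil v/4^{r-1}\rceil\ge8$.*

*(a) There is an instance satisfying (A1) and (A2), with $T=14$, in which every bonus network with $A\le10^{-7}/n$ has more than $e^{n/8}/8$ nodes.*

*(b) There is an instance satisfying (A1) and (A2), with $T=1$, in which every harmless network with $A=0$ has $B\ge2(9/8)^{(n-1)/4}$. In the same instance, a network that is allowed to harm attains $A=0$ with $B=O_r(n^r)$.*

*In addition:*

*(c) For every $v\ge1$, some family of order 2 and cover number $v$ has an instance satisfying (A1) and (A2) in which $A=0$ requires exactly $2^v$ bonus nodes.*

Part (a) places no bound on the weights. The relevant groups have probability $1/(2n)$, so any smaller bonus network leaves a gap in outcome rates that does not shrink with $n$. Taking $4n$ disjoint pairs with $n=\lfloor10^{-7}/\varepsilon\rfloor$ shows that tolerance $\varepsilon$ can require $2^{\Omega(1/\varepsilon)}$ bonus nodes. The proof changes two attributes of a typical applicant who needs help and obtains a typical applicant who does not. Each node keeps at least its old value under a constant fraction of these changes, so the help reaches the wrong people.

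Part (b) concerns the regime analyzed in Theorems 4.1 and 4.2 of [16], where $B$ is minimized subject to $A=0$.

We next give upper bounds that depend on neither $k$ nor $|\mathcal G|$.

**Theorem 4.3.** *Assume (A1) and (A2), let $\mathcal G$ have order $r\ge1$, and let $0<\varepsilon<1$. Each of the following can achieve $A\le\varepsilon$:*

*(a) a network with at most $T^2/(4\varepsilon^2)$ nodes and $B=O(\sqrt r\,T^2\varepsilon^{-3/2})$;*

*(b) a harmless correction $\mathrm{ReLU}(h)$, where $h$ is a network obeying the bounds in (a);*

*(c) a bonus network with $\exp\big(O(r(1+\ln T)/\varepsilon)\big)$ nodes;*

*(d) a network with values in $[0,T]$, having $\exp(O(T/\varepsilon))$ nodes and $B\le\sqrt r\,\exp(O(T/\varepsilon))$.*

The network in (d) is harmless and $T$-gentle. Our last theorem shows that its dependence on $\varepsilon$ is optimal among gentle networks, even if a small constant amount of harm is tolerated.

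**Theorem 4.4.** *There are absolute constants $c,L_0>0$ with the following property. For every $L\ge L_0$ and $0<\varepsilon\le c/L^4$, there are a family of order 2 on $k\le2/\varepsilon^2$ attributes and an instance satisfying (A1) and (A2), with $T\le L$, such that:*

*(a) some $L$-gentle network has $A=0$ and $B=O(\varepsilon^{-3/2})$;*

*(b) every $L$-gentle network with $A\le\varepsilon$ and $\mathrm{Harm}\le c/L^4$ has*
$$B\ge\exp\!\Big(\frac{c}{L^4\varepsilon}\Big).$$

By (a), gentleness alone is cheap in this instance, so the cost comes from avoiding harm. The population is a mixture indexed by a correlation $\rho$ between paired attributes. Parity with little harm forces the average correction to bend sharply near $\rho=0$. That average extends to a polynomial bounded by $B^2/4$ on the complex unit disk, and for a gentle network it can bend so sharply only if $B$ is exponential.

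The lower bounds extend beyond ReLU. The proof of Theorem 4.2(a) works for any nonnegative nondecreasing activations. The proofs of Theorems 4.2(b) and 4.4(b) apply to any weighted sum of conjunction rules, such as the leaves of a tree ensemble, with the total absolute weight in place of $B^2/4$.

## 5 Conclusion

Under (A1) and (A2), a harmless correction for marginal groups needs only one node. Once groups involve pairs of attributes, harmless additive corrections can be exponentially larger than those that level down. This suggests a concrete change to LRD: apply a rectifier to the sum of the disparity nodes. Doing so rules out harm and retains the size guarantees of the unconstrained architecture.

Our lower bounds are worst-case, and we have not optimized their constants. The upper bounds concern the population distribution, impose no budget on positive decisions, and do not analyze LRD's training procedure. Two questions about signed networks remain open here: whether Theorem 4.2(b) holds for the number of nodes without a cap on $f$, and what happens in Theorem 4.4 without gentleness.

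## Appendix A: Proofs

### A.1 Common tools

**Conjunctions are nodes.** A conjunction $g$ of $d$ literals equals $\mathrm{ReLU}(1-\#\{\text{violated literals}\})$. Its incoming weights and bias have total absolute value at most $2d+1$. Rescaling them against the outgoing weight realizes $\lambda g$ as one node whose contribution to $B$ is at most
$$2\sqrt{|\lambda|(2d+1)}.\tag{1}$$

**A potential for the upper bounds.** For $s$ in the support of $S$, let
$$R_s(t)=\mathbb E\big[y_0+(y_1-y_0)\sigma(\ell+t)\mid S=s\big],\qquad y_s^*=\mathbb E[Y_{f^*}\mid S=s].$$
The function $R_s$ is $\frac14$-Lipschitz. By (A1), it is either constant or strictly increasing. By (A2), $R_s(0)\le y_s^*\le R_s(T)$, so $y_s^*=R_s(t_s)$ for some $t_s\in[0,T]$.

Let $\mathcal G_1=\mathcal G\cup\{1\}$. For a correction $f$ that depends only on $s$, put
$$e_g(f)=\mathbb E\big[g(S)\,(R_S(f(S))-y_S^*)\big].$$
Since $A(f^*)=0$, we have $\mathrm{Cov}(g,Y_f)=e_g(f)-\Pr(g)e_1(f)$. Hence
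$$A(f)\le2\max_{g\in\mathcal G_1}|e_g(f)|,\qquad |e_g(f)-e_g(f')|\le\tfrac14\mathbb E|f-f'|.\tag{2}$$
For a continuous function $\varphi:\mathbb R\to\mathbb R$, define
$$F_s(u)=\int_0^u\big(R_s(\varphi(t))-y_s^*\big)\,dt,\qquad \Phi(h)=\mathbb E\,F_S(h(S)).$$
The derivative of $\Phi$ at $h$ in direction $g$ is $e_g(\varphi\circ h)$.

**A template for the lower bounds.** Choose a distribution for $S$, a set $\Gamma$ of attribute profiles, and $T\ge1$. Let $\mathbf X$ be absent, and set
$$\ell=0,\qquad p^*=\sigma(T\mathbf 1_\Gamma),\qquad y_0=\frac{1-p^*}2,\qquad y_1=y_0+\frac12 .$$
Then $Y_f=\frac12+\frac12(p_f-p^*)$. Assumption (A1) holds, and (A2) holds for every family with $f^*=T\mathbf 1_\Gamma$. If $Z=\sum_{g\in\mathcal G}c_g\,g$, then
$$|\mathrm{Cov}(Z,p_f-p^*)|\le2A(f)\sum_g|c_g|.\tag{3}$$

Call $\chi(s)=\prod_i\alpha_i(s_i)$ a *product function* if each $\alpha_i$ is complex-valued with $|\alpha_i|\le1$. Product functions remain product functions when bits are fixed or complemented.

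**Lemma A.1.** *A network on $\{0,1\}^k$ has an expansion $\sum_i c_i\chi_i$ in product functions with $\sum_i|c_i|\le B^2/4$.*

*Proof.* Consider a node with $a=\|u\|_1+|b|>0$. Put $z=(u\cdot s+b)/a\in[-1,1]$, so that $\mathrm{ReLU}(u\cdot s+b)=a(z+|z|)/2$. The function $z$ is a combination of the product functions $1,s_1,\dots,s_k$ with total absolute coefficient 1. Also,
$$|z|=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(j\pi z)}{j^2}.$$
Each $e^{\pm ij\pi z}$ is a product function, and this expansion also has total absolute coefficient 1. The network's total is therefore at most $\sum_j|w_j|a_j\le\sum_j(|w_j|+a_j)^2/4\le B^2/4$. ∎

### A.2 Proof of Theorem 4.1

Let $V$ be the span of $\mathcal G_1$. Each $h\in V$ is a network with at most $|\mathcal G|+1$ nodes. If $h$ minimizes $\Phi$ on $V$, then every $e_g(\varphi\circ h)$ vanishes, and $A(\varphi\circ h)=0$ by (2). For (a) and (b), it therefore suffices to show that the minimum is attained. Profiles with constant $R_s$ have $F_s=0$ and can be ignored.

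**(a)** Take $\varphi(t)=t$. Each remaining $F_s$ is continuous and tends to $+\infty$ in both directions. The vectors $(h(s))_s$ with $h\in V$ form a closed subspace, so the minimum is attained.

**(b)** Take $\varphi=\mathrm{ReLU}$. If $t_s>0$, then $F_s$ again tends to $+\infty$ in both directions. If $t_s=0$, then $F_s$ vanishes on $(-\infty,0]$, is nondecreasing, and tends to $+\infty$ on the right.

Let $P$ be the set of vectors $z$ for which some $h\in V$ satisfies
$$z_s=h(s)\ \text{ when }t_s>0,\qquad z_s\ge\max(h(s),0)\ \text{ when }t_s=0 .$$
The set $P$ is a projection of a nonempty polyhedron, so it is closed. The function $\Psi(z)=\sum_s\Pr(S=s)F_s(z_s)$ is coercive on $P$ and has a minimizer $z^\circ$. Let $h^\circ$ witness $z^\circ\in P$. Monotonicity gives $\Phi(h^\circ)\le\Psi(z^\circ)$. For any $h\in V$, taking equality in the constraints gives a point $z\in P$ with $\Psi(z)=\Phi(h)$. Thus $h^\circ$ minimizes $\Phi$.

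**(c)** Let $h$ be the function from (b), and let $C$ be a vertex cover of size $v$. Each group has at most one literal outside $C$. So for each $a\in\{0,1\}^C$, setting $s_C=a$ turns $h$ into an affine function $h_a$ of the other bits. Choose $M\ge\max_{a,s}|h_a(s)|$. The Hamming distance $d(s_C,a)$ is affine in $s$, and
$$\mathrm{ReLU}(h(s))=\sum_{a\in\{0,1\}^C}\mathrm{ReLU}\big(h_a(s)-M\,d(s_C,a)\big),$$
because all terms with $a\ne s_C$ vanish. This is a bonus network with $2^v$ nodes. ∎

### A.3 Proof of Theorem 4.2

**Lemma A.2.** *There are $n$ disjoint pairs of attributes, an assignment to all other attributes, and groups $g_1,\dots,g_n\in\mathcal G$ such that, under this assignment, $g_i$ becomes a conjunction of two literals on the $i$th pair.*

*Proof.* A maximal matching in the attribute graph has at least $v/2$ edges. For each matching edge $e$, choose a group $g_e$ that mentions both endpoints. Keep each matching edge independently with probability $1/2$, and independently draw a uniform $a\in\{0,1\}^k$.

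Call $e$ *good* if it is kept, no other attribute of $g_e$ lies in a kept edge, and $a$ satisfies the other literals of $g_e$. There are at most $r-2$ other literals, so this has probability at least $\frac12\cdot4^{2-r}$. The expected number of good edges is at least $v/4^{r-1}$, so some outcome has at least $n$. Choose $n$ of them and fix all other attributes according to $a$. ∎

In (a) and (b), the population is supported on this subcube. We call the pairs *blocks*. After complementing bits, $g_i$ indicates that block $i$ equals $11$. Every node still has an affine input, and the expansion from Lemma A.1 keeps its bound.

**(a)** Let the blocks be independent. Each equals $11$ or $00$ with probability $1/(2n)$ apiece, and is otherwise uniform on $\{01,10\}$. Put $N=\sum_ig_i$, so that $\mathbb EN=1/2$. Use the template with $\Gamma=\{N=0\}$ and $T=14$.

Suppose that $f=\sum_{j=1}^mf_j$ is a bonus network with nodes $f_j\ge0$, where $A(f)\le10^{-7}/n$ and $m\le e^{n/8}/8$. Write $p=p_f\ge1/2$.

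*Step 1: parity locates the help.* By (3), $\mathbb E[(N-\frac12)(p-p^*)]\le2nA(f)$. On $\{N=0\}$ we have $p^*\ge1-e^{-T}$. On $\{N\ge1\}$ we have $p^*=\frac12$ and $N-\frac12\ge\frac12$. Therefore
$$\mathbb E\big[\mathbf 1_{N=0}(1-p)\big]+\mathbb E\big[\mathbf 1_{N\ge1}(p-\tfrac12)\big]\le4nA(f)+e^{-14}<2\cdot10^{-6}.\tag{4}$$

Let $\Omega_0$ consist of the profiles with every block in $\{01,10\}$. Let $\Omega_1$ consist of those with exactly one block $11$ and exactly one block $00$. The population is uniform on each set, and
$$\Pr(\Omega_0)=(1-\tfrac1n)^n\ge\tfrac14,\qquad \Pr(\Omega_1)=\tfrac14(1-\tfrac1n)^{n-1}>\tfrac1{11}.$$
Since $f<1$ implies $1-p>1/4$, inequality (4) gives $\Pr(f<1\mid\Omega_0)\le1/4$.

*Step 2: most profiles are balanced for every node.* Fix a node and let $\theta$ be a median of its $2n$ incoming weights. For $s\in\Omega_0$, let $U_i$ be the weight on the zero bit of block $i$, and $D_i$ the weight on its one bit. Call $s$ *balanced* for the node if
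$$\#\{i:U_i\ge\theta\}\ge n/4\quad\text{and}\quad\#\{i:D_i\le\theta\}\ge n/4 .$$
For uniform $s\in\Omega_0$, each count is a sum of $n$ independent indicators and has mean at least $n/2$. By Hoeffding's inequality, $s$ is unbalanced with probability at most $2e^{-n/8}$. A union bound over the nodes costs at most $1/4$. So at least half of the profiles in $\Omega_0$ are balanced for all nodes and have $f(s)\ge1$.

*Step 3: the help reaches $\Omega_1$.* Fix such a profile $s$. Choose a uniform ordered pair $i\ne i'$, and form $s'$ by setting block $i$ to $11$ and block $i'$ to $00$. A node's input changes by $U_i-D_{i'}$. By balance, this is nonnegative for at least $\frac n4(\frac n4-1)\ge n^2/32$ pairs. Thus $\Pr(f_j(s')\ge f_j(s))\ge1/32$ for every $j$. The variable
$$W=\frac1{f(s)}\sum_jf_j(s)\,\mathbf 1\{f_j(s')\ge f_j(s)\}$$
lies in $[0,1]$ and has mean at least $1/32$, so $\Pr(W\ge1/64)\ge1/64$. All nodes are nonnegative, so $f(s')\ge Wf(s)\ge W$.

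When $s$ is uniform on $\Omega_0$, the profile $s'$ is uniform on $\Omega_1$. Hence $\Pr(f\ge1/64\mid\Omega_1)\ge1/128$. Since $\sigma(1/64)-\frac12>1/300$, the second term of (4) exceeds
$$\frac1{11\cdot128\cdot300}>2\cdot10^{-6}.$$
This contradiction proves (a).

**(b)** Put $n'=n-1$. Let $\Gamma$ be the event that none of the first $n'$ blocks equals $11$; it contains $3^{n'}$ settings of these blocks. With probability $1/2$, draw these blocks uniformly from $\Gamma$. Otherwise draw them uniformly from all $4^{n'}$ settings. Block $n$ is uniform and independent of the rest. Use the template with $T=1$, except that $y_0=y_1=1/2$ when $g_n=1$. Both assumptions still hold, and
$$Y_f=\tfrac12+\tfrac12(1-g_n)(p_f-p^*).$$

Let $f$ be harmless with $A(f)=0$. Group $g_n$ has outcome rate $1/2$, so the population and every $g_i$ have rate $1/2$. On $g_i$ with $i\le n'$, we have $p_f\ge\frac12=p^*$. Every profile in the subcube has positive probability, so $f=0$ outside $\Gamma$ whenever $g_n=0$.

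The population rate now shows that $p_f$ has average $\sigma(1)$ on $\Gamma\cap\{g_n=0\}$. Fix a value of block $n$, other than $11$, for which its average over $\Gamma$ is at least $\sigma(1)$. The sigmoid is increasing and concave on $[0,\infty)$, so the average of $f$ there is at least 1. Summing over the first $n'$ blocks gives
$$\sum_s(-1)^{g_1(s)+\dots+g_{n'}(s)}f(s)\ge3^{n'}.$$
For a product function, this sum factors over blocks. Each factor has the form $\alpha_0\beta_0+\alpha_0\beta_1+\alpha_1\beta_0-\alpha_1\beta_1$, with modulus at most $|\beta_0+\beta_1|+|\beta_0-\beta_1|\le2\sqrt2$. Lemma A.1 gives $3^{n'}\le(2\sqrt2)^{n'}B^2/4$, which is the claimed lower bound.

For the upper bound, minimize $\mathbb E[\ln(1+e^h)-p^*h]$ over polynomials $h$ of degree at most $r$ in the first $2n'$ bits. Since $p^*\in[\frac12,\frac34]$, the integrand is at least $|h|/4$. A minimizer therefore exists, and comparison with $h=0$ gives $\mathbb E|h|\le4\ln2<3$.

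At the minimizer, $\sigma(h)-p^*$ is orthogonal to every such polynomial. On the subcube, each $g\in\mathcal G_1$ is one of these polynomials times a function of block $n$. By independence, $\mathbb E[g(Y_h-\frac12)]=0$, so $A(h)=0$.

The uniform average of $|h|$ is at most 6, so its Fourier coefficients have absolute value at most 6. There are at most $(2n)^r$ relevant characters, each a signed sum of at most $2^r$ conjunctions of at most $r$ literals. By (1), $B=O_r(n^r)$.

**(c)** Take all four cells of each of $v$ disjoint blocks, together with the marginal group $\{s_0=1\}$ on one further bit. The cover number is $v$. Let $S$ be uniform, and let $\Gamma$ be the event that all blocks lie in $\{01,10\}$. Use the template with $T\ge1$ such that $\sigma(T)>1-2^{-v-1}$, except that $y_0=y_1=1/2$ when $s_0=1$.

Let $f$ be a bonus network with $A(f)=0$, and restrict to $s_0=0$. As in (b), $f$ vanishes outside $\Gamma$, and $p_f$ has average $\sigma(T)$ on $\Gamma$. By the choice of $T$, $f$ is positive at all $2^v$ points of $\Gamma$.

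Suppose one node contributes positively at two points of $\Gamma$. Exchange a single bit in which they differ. This gives two points outside $\Gamma$ with the same vector sum. The node's affine input is then positive at one of them, contradicting $f=0$ there. So at least $2^v$ nodes are needed, and Theorem 4.1(c) shows that $2^v$ suffice. ∎

*Remark.* If one also requires $f\le1$ in (b), the proof forces $f=\mathbf 1_\Gamma$ when $g_n=0$. This is the disjointness function. A ReLU node on $d$ bits is a linear combination of $d+1$ threshold gates, because a bit times a threshold gate is again a threshold gate. Tomar [18, Section 6] proves that a real linear combination of threshold gates with arbitrary weights needs exponentially many gates to compute the complement of disjointness. So, under this cap, signed networks also need exponentially many nodes.

### A.4 Proof of Theorem 4.3

**Lemma A.3.** *Suppose that $\varphi$ is 1-Lipschitz and that $F_s\ge-T^2/8$ for every $s$. For each $\gamma>0$, there is a sum $h$ of at most $T^2/(16\gamma^2)$ terms $\pm4\gamma g$, with $g\in\mathcal G_1$, such that $\max_{g\in\mathcal G_1}|e_g(\varphi\circ h)|\le\gamma$.*

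*Proof.* Start at $h=0$, where $\Phi=0$. While some $|e_g(\varphi\circ h)|>\gamma$, subtract $4\gamma\,\mathrm{sign}(e_g)\,g$ from $h$. Each $F_s'$ is $\frac14$-Lipschitz, so $\Phi$ falls by at least $4\gamma^2-(4\gamma)^2/8=2\gamma^2$. It cannot fall below $-T^2/8$. ∎

**(a) and (b)** Let $\varphi$ be the identity or ReLU. Then $F_s$ is minimized at $t_s$, and $F_s(t_s)\ge-t_s^2/8\ge-T^2/8$. Apply Lemma A.3 with $\gamma=\varepsilon/2$, and use (1) and (2).

**(c)** Take $\varphi(t)=e^t$ and $\Lambda=4(1+\ln T)/\varepsilon$. Minimize $\Phi(h)$ over $h=\sum_{g\in\mathcal G_1}\lambda_gg$ with $\|\lambda\|_1\le\Lambda$. First-order optimality on this ball gives
$$\Lambda\max_g|e_g(e^h)|\le-\sum_g\lambda_ge_g(e^h)=\mathbb E\big[h\,(y_S^*-R_S(e^h))\big].$$
The integrand is at most $|h|e^h/4\le1$ when $h<0$. It is at most $\ln T$ when $0\le h\le\ln T$, and at most 0 when $h>\ln T$. Hence $\max_g|e_g(e^h)|\le\varepsilon/4$.

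Now write
$$e^{\lambda g}=\begin{cases}1+(e^\lambda-1)g,&\lambda\ge0,\\ e^\lambda+(1-e^\lambda)(1-g),&\lambda<0.\end{cases}$$
Splitting by the first violated literal expresses $1-g$ as a sum of at most $r$ conjunctions. So $e^{\lambda g}$ is a nonnegative combination of conjunctions with total coefficient at most $e^{r|\lambda|}$. A product of conjunctions is a conjunction or zero. Thus $e^h=\sum_qc_q\,q$ for conjunctions $q$, with $c_q\ge0$ and $M=\sum_qc_q\le e^{r\Lambda}$.

Draw $m=\lceil M^2/\varepsilon^2\rceil$ conjunctions independently with probabilities $c_q/M$, and let $f$ be $M$ times their average. At each profile, $f$ has mean $e^h$ and variance at most $\varepsilon^2$. Some draw therefore has $\mathbb E|f-e^h|\le\varepsilon$. This is a bonus network of the stated size, and $A(f)\le\varepsilon$ by (2).

**(d)** Let $J(u)=\frac3{2\pi}(\sin u/u)^4$, an even probability density. Let $\psi$ be its distribution function, and take $\varphi(t)=T\psi(t/T)$. Then $\varphi$ is 1-Lipschitz with values in $[0,T]$.

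We have $-(T-\varphi(t))/4\le F_s'(t)\le\varphi(t)/4$. Using the left inequality for $t>0$ and the right one for $t<0$ gives
$$F_s\ge-\frac{T^2}4\int_0^\infty uJ(u)\,du\ge-\frac{T^2}8,$$
since $\int_0^\infty u^{-3}\sin^4u\,du\le1$. Apply Lemma A.3 with $\gamma=\varepsilon/4$. The resulting $h$ involves $K\le T^2/\varepsilon^2$ groups, and $h/T$ has total absolute coefficient at most $T/\varepsilon$.

The function $\psi$ is entire. For $x\ge0$, its Taylor coefficients satisfy
$$\sum_j|\psi_j|x^j\le\frac12+\int_0^x\Big(\frac{\sinh u}u\Big)^4du\le e^{4x}.$$
So $\varphi\circ h$ is a signed combination of conjunctions, each a product of some of the $K$ groups, with total absolute coefficient at most $M=Te^{4T/\varepsilon}$.

Put $\zeta=\varepsilon/2$. Sample $m=\lceil2M^2(K+1)/\zeta^2\rceil$ terms as in (c), in proportion to their absolute coefficients and keeping their signs. The $K$ groups have at most $2^K$ membership patterns. By Hoeffding's inequality and a union bound, the sampled function $\tilde f$ satisfies $\|\tilde f-\varphi\circ h\|_\infty\le\zeta$ except with probability at most $2^{K+1}e^{-(K+1)}<1$. For a successful draw, set
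$$f=\frac{T}{T+2\zeta}\,(\tilde f+\zeta).$$
Then $0\le f\le T$ and $\|f-\varphi\circ h\|_\infty\le\varepsilon$, so $A(f)\le\varepsilon$ by (2). The network has $m+1$ conjunction nodes, each with at most $rK$ literals and absolute coefficient at most $M$. Formula (1) gives the bound on $B$. ∎

### A.5 Proof of Theorem 4.4

For $0<\delta\le1$, define a probability density on $[-1,1]$ by
$$\nu(\rho)=\frac{c_\delta\,\delta^3}{(\delta^2+\rho^2)^2}.$$
The normalizing constant satisfies $\frac12\le c_\delta\le1$. Substituting $u=\rho/\delta$ shows that
$$\mathbb E\rho^2\le\frac\pi2\delta^2,\qquad \mathbb E|\rho|\ge\frac\delta4,\qquad \nu\ge\frac1{1352\,\delta}\ \text{ on }[-5\delta,5\delta]\cap[-1,1].\tag{5}$$

**Lemma A.4.** *Let $L\ge1$ and $2\le D\le1/(10\delta)$. Let $F$ be a real polynomial with $|F|\le e^D$ on the closed complex unit disk and $\int_{-1}^1F^2\nu\le L^2$. Then, for an absolute constant $C$,*
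$$\delta^2|F''(x)|\le CL\sqrt{\delta D}\qquad\text{for all }x\in[-5\delta,5\delta].$$

*Proof.* The function
$$G(z)=\frac{\delta^{3/2}F(z)\,e^{-Dz^2+2iDz}}{(z+i\delta)^2}$$
is holomorphic near the closed upper half-disk. On the diameter, $|G|^2\le2F^2\nu$, so $\int_{-1}^1|G|^2\le2L^2$. On the semicircle, writing $y=\mathrm{Im}\,z\in[0,1]$, we have
$$\mathrm{Re}(-z^2+2iz)=-1+2y^2-2y\le-1,\qquad|z+i\delta|\ge1 .$$
Hence $|G|\le1$ there.

Put $a=1/D\le1/2$, and take $z$ with $|z|=a$ and $y=\mathrm{Im}\,z>0$. Apply Cauchy's formula on the half-disk. On the diameter, use Cauchy–Schwarz and $\int_{\mathbb R}|t-z|^{-2}dt=\pi/y$. This gives
$$|G(z)|\le\frac1{2\pi}\Big(\sqrt2\,L\sqrt{\pi/y}+2\pi\Big)\le\frac{2L}{\sqrt y}.$$
Here $|e^{Dz^2-2iDz}|\le e^3$ and $|z+i\delta|\le2a$, so
$$|F(z)|\le8e^3L\,a^2\delta^{-3/2}\,|\mathrm{Im}\,z|^{-1/2}.$$
Because $F$ has real coefficients, the same bound holds on the lower half of the circle $|z|=a$.

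For $|x|\le5\delta\le a/2$, Cauchy's formula on this circle now gives
$$|F''(x)|\le\frac1\pi\Big(\frac2a\Big)^3\,8e^3La^2\delta^{-3/2}\int_0^{2\pi}\frac{a\,d\theta}{\sqrt{a|\sin\theta|}}=CL\,\delta^{-3/2}a^{-1/2},$$
where $C$ is finite because $|\sin\theta|^{-1/2}$ is integrable. ∎

**The instance.** Choose an absolute constant $c_2\in(0,1/10]$ with $C\sqrt{c_2}<1/25$. Let $c_1\in(0,1/4]$ be a small absolute constant, fixed in Step 2 below. Put $c=\min(c_1^2,c_1c_2/2)$ and
$$\eta=\frac{c_1}{L^2},\qquad T=\ln\frac1\eta,\qquad\delta=\frac\varepsilon\eta,\qquad n=\Big\lceil\frac\eta{\varepsilon^2}\Big\rceil,\qquad D=\frac{c_2}{L^2\delta}=\frac{c_1c_2}{L^4\varepsilon}.$$
Take $L_0\ge23$ large enough that $T\le L$ for all $L\ge L_0$. The hypothesis $\varepsilon\le c/L^4$ gives $2\le D\le1/(10\delta)$ and $n\le\varepsilon^{-2}$. In particular, $\delta\le1/20$.

There are $n$ blocks of two bits, and $\mathcal G$ contains the four cells of each block. Let $z_i=1$ if the bits of block $i$ agree, and $z_i=-1$ otherwise. Draw $\rho$ with density $\nu$, and then draw $S$ from
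$$P_\rho(s)=\prod_{i=1}^n\frac{1+\rho z_i}4 .$$
The variable $\rho$ is not an attribute and is not visible to the network. Put $Z=\frac1{n\delta}\sum_iz_i$, and use the template with $\Gamma=\{Z>0\}$.

Given $\rho$, the variable $Z$ has mean $\rho/\delta$ and variance at most $1/(n\delta^2)\le\eta$. Its unconditional distribution is symmetric. By (5), $\mathbb EZ^2\le2$ and $\mathbb E|Z|\ge1/4$.

**Proof of (a).** Consider $f=\beta Z$. The population and $Z$ are invariant under permuting blocks and under flipping both bits of one block. Write the bits of block $i$ as signs $\xi,\xi'$. Each cell indicator then has the form $(1\pm\xi\pm\xi'\pm z_i)/4$. By the two symmetries, its covariance with $p_f-p^*$ equals $\pm\frac\delta4\mathbb E[Z(p_f-p^*)]$. So $A(f)=0$ provided that
$$\mathbb E\big[Z(\sigma(\beta Z)-\tfrac12)\big]=\mathbb E\big[Z(p^*-\tfrac12)\big].$$
The right side lies in $[0,\mathbb E|Z|/4]$. The left side vanishes at $\beta=0$. For $\beta>0$ it is at least
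$$\tfrac12\mathbb E|Z|-\mathbb E\big[|Z|e^{-\beta|Z|}\big]\ge\tfrac12\mathbb E|Z|-1/\beta,$$
which is at least $\mathbb E|Z|/4$ at $\beta=16$. By continuity, some $\beta\in[0,16]$ solves the equation.

For this $\beta$, $\mathbb Ef^2\le512\le L^2$. The correction is a sum of $4n$ cells with coefficients $\pm\beta/(n\delta)$. By (1), $B=O(\sqrt{n/\delta})=O(\varepsilon^{-3/2})$.

**Proof of (b).** Let $f$ satisfy the hypotheses, so that $\mathrm{Harm}(f)\le\eta^2$. Write $p=p_f$ and $Z_\pm=\max(\pm Z,0)$.

*Step 1: parity locates the help.* The variable $Z$ has mean zero and is a combination of groups with total absolute coefficient $4/\delta$. By (3), $|\mathbb E[Z(p^*-p)]|\le8\eta$. We have the identity
$$\mathbb E[Z_+(1-p)]+\mathbb E\big[Z_-|p-\tfrac12|\big]=\mathbb E[Z(p^*-p)]+(1-\sigma(T))\,\mathbb EZ_++2\,\mathbb E\big[Z_-(\tfrac12-p)_+\big].$$
The second term on the right is at most $\eta$. Since $\mathbb E(\frac12-p)_+^2\le\mathrm{Harm}(f)/2$, Cauchy–Schwarz bounds the third by $2\eta$. Therefore
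$$\mathbb E[Z_+(1-p)]+\mathbb E\big[Z_-|p-\tfrac12|\big]\le11\eta.\tag{6}$$

*Step 2: the average correction bends.* Define the polynomial $F(\rho)=\sum_sP_\rho(s)f(s)$ and the intervals
$$I_1=[-5\delta,-4\delta],\qquad I_2=[-2\delta,-\delta],\qquad I_3=[\delta,2\delta].$$
Let $Q_j=\delta^{-1}\int_{I_j}P_\rho\,d\rho$ and $m_j=\mathbb E_{Q_j}f$. By (5), $Q_j$ is at most $C_0=1352$ times the population distribution. In particular, $\mathbb E_{Q_j}f^2\le C_0L^2$.

By Chebyshev's inequality, $Z\le-1/2$ under $Q_1$ and $Q_2$, and $Z\ge1/2$ under $Q_3$, except with probability at most $4\eta$ in each case. Also, $|f|>1/10$ implies $|p-\frac12|>1/50$, and $f<1$ implies $1-p>1/4$. Markov's inequality and (6) give an absolute constant $C_1$ such that
$$Q_1\big(|f|>\tfrac1{10}\big),\quad Q_2\big(|f|>\tfrac1{10}\big),\quad Q_3(f<1)\ \le\ C_1\eta .$$
By Cauchy–Schwarz, each of these events contributes at most $L\sqrt{C_0C_1\eta}=\sqrt{C_0C_1c_1}$ in absolute value to the corresponding $m_j$. Fix $c_1$ so that this quantity and $C_1c_1$ are both at most $1/20$. Then $|m_1|,|m_2|\le0.15$ and $m_3\ge0.9$. Consequently,
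$$0.45\le m_1-2m_2+m_3=\frac1\delta\int_{I_2}\big[F(\rho-3\delta)-2F(\rho)+F(\rho+3\delta)\big]d\rho\le9\delta^2\max_{|x|\le5\delta}|F''(x)|.$$
Thus
$$\delta^2\max_{|x|\le5\delta}|F''(x)|\ge\frac1{20}.\tag{7}$$

*Step 3: a network of small weight cannot bend.* On one block, write the two factors of a product function as $\alpha+\beta\xi$ and $\alpha'+\beta'\xi'$. Averaging squared moduli over the signs gives $|\alpha|^2+|\beta|^2\le1$ and $|\alpha'|^2+|\beta'|^2\le1$. Their product, summed against $(1+\rho\xi\xi')/4$, equals $\alpha\alpha'+\rho\beta\beta'$. By Cauchy–Schwarz, this has modulus at most 1 for every complex $\rho$ with $|\rho|\le1$.

Multiplying over blocks and applying Lemma A.1 gives $|F|\le B^2/4$ on the closed unit disk. Jensen's inequality gives $\int F^2\nu\le\mathbb Ef^2\le L^2$. If $B^2/4\le e^D$, Lemma A.4 would bound the left side of (7) by
$$CL\sqrt{\delta D}=C\sqrt{c_2}<\frac1{25},$$
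a contradiction. Hence $B>2e^{D/2}\ge\exp\big(c/(L^4\varepsilon)\big)$. ∎
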